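# Sharp Evaluation Counts for an Equilibrium Problem and a Finite Family of Inverse Strongly-Monotone Equations with Unequal Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how often each operator must be evaluated in order to solve a monotone equilibrium problem together with finitely many inverse strongly-monotone equations, each with its own tolerance. The operators are defined on the whole of an infinite-dimensional Hilbert space, a common solution of norm at most $R$ exists, and the equilibrium problem is accessed through one fixed resolvent. For the weighted least-squares residual we find the whole region of sufficient evaluation budgets, with sharp constants as the tolerances tend to zero. When each residual is bounded separately, the least worst-case number of evaluations of the $i$-th operator is asymptotic to $R^2/\bigl(4\varepsilon_i(\varepsilon_i+\min_{j\ne i}\varepsilon_j)\bigr)$. The methods are deterministic, and the lower bounds also hold for randomized methods.

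**Mathematics Subject Classification:** 47H05, 47J25, 65J15, 68Q25

**Keywords:** Tikhonov regularization, common solution, Halpern iteration, oracle complexity, minimax residual

## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $F_0:C\times C\to\mathbf R$, we write $EP(F_0)$ for the set of points $u\in C$ with $F_0(u,v)\ge0$ for every $v\in C$. We impose the usual hypotheses.

**Condition 1.1** For all $u,v\in C$ one has $F_0(u,u)=0$ and $F_0(u,v)+F_0(v,u)\le0$. The function $F_0(u,\cdot)$ is convex and lower semicontinuous, and $F_0(\cdot,v)$ is upper semicontinuous along segments.

By [3], [5], each $x\in H$ then determines exactly one point $Jx\in C$ with

$$F_0(Jx,v)+\langle Jx-x,v-Jx\rangle\ge0\quad\forall v\in C.$$

The resolvent $J$ is firmly nonexpansive, and its fixed point set is $EP(F_0)$. Put $A_0=I-J$. Let $A_1,\dots,A_N:H\to H$, $N\ge1$, be inverse strongly-monotone. After multiplying them by positive constants, we have

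$$\langle A_ix-A_iy,x-y\rangle\ge\|A_ix-A_iy\|^2\quad\forall x,y\in H,\quad i=0,\dots,N.\tag{1.1}$$

The problem is to approximate a point of

$$S=\{x\in H:A_0x=A_1x=\dots=A_Nx=0\}.$$

We call the system *admissible* if $S\ne\emptyset$ and its element $u^*$ of least norm satisfies $\|u^*\|\le R$.

Many convergent methods are known for problems of this kind; see, for example, [2], [5], [13]. Buong [4] replaces the system by one regularized problem in which the equations carry weights of different orders.

**Theorem 1.1** ([4]). *Let $S\neq\emptyset$ and $0=\mu_0<\mu_1<\dots<\mu_N<1$. For $\alpha>0$ there is a unique $u_\alpha\in C$ such that*

$$F_0(u_\alpha,v)+\Big\langle\sum_{i=1}^N\alpha^{\mu_i}A_iu_\alpha+\alpha u_\alpha,\ v-u_\alpha\Big\rangle\ge0\quad\forall v\in C,\tag{1.2}$$

*and $u_\alpha\to u^*$ strongly as $\alpha\to0$.*

The limit does not depend on the exponents, but the accuracy with which each equation is satisfied does. This raises the question of which combinations of accuracies can be reached, and at what cost. For a single equation the answer is known exactly, and it is given by Halpern's iteration [7].

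**Theorem 1.2** ([8], [10], [12]). *Let $A$ satisfy (1.1) and have a zero of norm at most $R$. The points $x_1=0$, $x_{k+1}=\frac{k}{k+1}(x_k-2Ax_k)$ satisfy $\|Ax_k\|\le R/k$. No deterministic method with $k-1$ evaluations of $A$ has a better guarantee.*

For a system, one can apply this iteration to the mean of the $A_i$ and obtain $\|A_ix_k\|=O(k^{-1/2})$. Results on finite sums, such as [15], concern the residual of the sum. Sliding methods [9] count the evaluations of different terms separately, but again for a single criterion attached to the sum. We know of no earlier result that determines the cost of unequal tolerances for the individual equations.

A *method* repeatedly chooses an index $i$ and a point $x\in H$, and receives $A_ix$. After finitely many such evaluations it returns a point. Its choices may depend in any measurable way on the earlier answers and on a random seed. A bound on its evaluations must hold in every run on every admissible system. The method *reaches* a criterion if, for some fixed $p>0$, its output satisfies the criterion with probability at least $p$ on every admissible system. All methods constructed below are deterministic.

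Given $\varepsilon_0,\dots,\varepsilon_N>0$, put $|\varepsilon|=(\sum\varepsilon_i^2)^{1/2}$. We consider the two criteria

$$\sum_{i=0}^N\frac{\|A_ix\|^2}{\varepsilon_i^2}\le1\tag{1.3}$$

and

$$\|A_ix\|\le\varepsilon_i,\quad i=0,\dots,N.\tag{1.4}$$

For (1.3), Theorem 2.2 describes all sufficient budgets $(n_0,\dots,n_N)$, for every $N$, up to one evaluation and a factor $1+O(|\varepsilon|/R)$. In this asymptotic sense, at most one operator can receive fewer than $R^2/(4\varepsilon_i^2)$ evaluations, and no operator benefits from more than twice that number.

For (1.4), Theorem 2.3 shows that, as the tolerances tend to zero, the least worst-case number of evaluations of $A_i$ is asymptotic to

$$Q_i=\frac{R^2}{4\varepsilon_i(\varepsilon_i+\varepsilon_i')},\qquad \varepsilon_i'=\min_{j\ne i}\varepsilon_j.\tag{1.5}$$

One method attains all these numbers asymptotically when $N=1$, or when the tolerances have separated orders. Another attains all of them within the factor $80$, for every $N$ and all tolerances at most $R$. It follows that the weights in (1.2) are evaluation counts: the a priori accuracy of $u_\alpha$ costs $(1+o(1))\alpha^{\mu_i-1}$ evaluations of $A_i$.

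## 2. Main results.

We begin with two lemmas. The first uses the same combination of inequalities as the proofs of Theorem 1.2 in [8], [10], but leaves the points free. Evaluation at running averages is also the device of [6].

**Lemma 2.1** *Let $A$ satisfy (1.1), let $Ay=0$, and let $q_1,\dots,q_n\in H$. Put*

$$x_k=\frac1k\sum_{l=1}^kq_l,\qquad g_1=Ax_1,\qquad g_k=kAx_k-(k-1)Ax_{k-1}\quad(k\ge2).$$

*Then*

$$\sum_{k=1}^n\langle g_k,q_k-g_k\rangle\ge\langle nAx_n,y\rangle.$$

*Proof.* Let $a_k=Ax_k$ and $p_k=x_k-a_k-y$, with $a_0=p_0=0$. Then $q_k-g_k-y=kp_k-(k-1)p_{k-1}$, and

$$\begin{aligned}\langle g_k,q_k-g_k-y\rangle={}&k\langle a_k,p_k\rangle-(k-1)\langle a_{k-1},p_{k-1}\rangle\\&+k(k-1)\langle a_k-a_{k-1},p_k-p_{k-1}\rangle.\end{aligned}$$

By (1.1), the last term and $\langle a_n,p_n\rangle$ are nonnegative. Sum over $k$ and use $\sum g_k=na_n$. $\square$

The second lemma supplies all our lower bounds. A chain of coordinates that can only be discovered in order is a classical tool [11], used for one nonexpansive mapping in [12]. Thresholds that protect such a chain against random queries appear in [14]. Here several operators move along one chain at different speeds, and its undiscovered end makes them disagree in one known direction.

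**Lemma 2.2** *Let $P\subset\{0,\dots,N\}$. Let $\beta$ and $a_l\ne0$, $l\in P$, be real numbers such that the numbers*

$$\pi_l=4a_l(a_l-2\beta)$$

*are nonnegative and not all zero. Then $a_l-\beta$ is nonzero and has the sign of $a_l$.*

*Suppose that the numbers $n_l$ of evaluations made by a method always satisfy $\sum_{l\in P}\pi_ln_l\le K$, where $K+\max_l\pi_l<R^2$. For every $\delta>0$ there is an admissible system on which, with probability at least $1-\delta$, the output $x$ satisfies*

$$\|A_lx\|\ge|a_l|\,\Big|1+\frac{\zeta}{a_l-\beta}\Big|\quad\forall l\in P\tag{2.1}$$

*for some real $\zeta$ depending on $x$.*

*Proof.* Put $t_l=\sqrt{\pi_l}/(2a_l)$. Then $1+t_l^2=2(a_l-\beta)/a_l$, which proves the first assertion.

For $h>0$ put $c_l=\lceil\pi_l/h^2\rceil$. Let $K'$ be the largest value of $\sum c_ln_l$ over all runs, and let $M=K'+\max c_l$. Fix $h$ so small that $Mh^2<R^2$. Next fix $\eta>0$ so small that the numbers $y_k=h+(M-k+1)\eta$ satisfy $\sum_{k=1}^My_k^2\le R^2$. Orthonormal vectors $e_0,\dots,e_M$ will be chosen below. Write

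$$\xi_k=\langle x,e_k\rangle,\qquad y=\sum_{k=1}^My_ke_k,\qquad s_+=\max(s,0).$$

Set $A_l=0$ for $l\notin P$, and $A_lx=\xi_0e_0$ if $l\in P$ and $\pi_l=0$. If $\pi_l>0$, write $c=c_l$ and $t=t_l$, and set $A_l=(I-T_l)/2$, where

$$T_lx=\sum_{k=1}^{c}y_ke_k+\sum_{k=1}^{M-c}(\xi_k-c\eta)_+e_{k+c}+\frac{(t^2-1)\xi_0-2tf_l(x)}{1+t^2}\,e_0,$$

$$f_l(x)=\frac{\sqrt{\pi_l}}{ch}\sum_{k=M-c+1}^M\bigl(h-(\xi_k-\eta)_+\bigr)_+.$$

Since $\pi_l\le ch^2$, the function $f_l$ is 1-Lipschitz in the last $c$ coordinates. Since also $(t^2-1)^2+4t^2=(1+t^2)^2$, the mapping $T_l$ is nonexpansive. Moreover, $f_l(y)=0$ and $T_ly=y$. Hence all the operators satisfy (1.1) and vanish at $y$.

We check that $A_0$ comes from a bifunction. If $A_0=0$ or $A_0x=\xi_0e_0$, take $F_0=0$ on $C=H$ or $C=e_0^\perp$, respectively. Otherwise let $J=(I+T_0)/2$. The equation $Jx=u$ can be solved successively for $\xi_1,\dots,\xi_M$, then for $\xi_0$, whose coefficient is $t_0^2/(1+t_0^2)>0$, and finally for the orthogonal component. So $J$ is a bijection with a Lipschitz inverse. By (1.1), $J^{-1}-I$ is monotone. Thus $F_0(u,v)=\langle J^{-1}u-u,v-u\rangle$ satisfies Condition 1.1 on $C=H$ and has resolvent $J$. The system is admissible.

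To choose the vectors, charge $c_l$ for each evaluation of an operator with $\pi_l>0$, and nothing for the others. Define a truncated run as follows. If the amount spent before a charged evaluation is $s$, compute $T_lx$ with all $\xi_k$, $k>s$, replaced by zero. Stop the run if an evaluation would bring the amount above $K'$. Each truncated answer involves only $e_0,\dots,e_{s+c_l}$.

Let $X_s$ be the point submitted for a charged evaluation, or returned as output, when the amount spent is $s$. Put $X_s=0$ if there is no such point. Then $X_s$ depends only on the seed and on $e_0,\dots,e_s$. Starting from any unit vector $e_0$, choose the unit vectors $e_k$ successively, orthogonal to the earlier ones, so that

$$\Pr\Big\{\max_{s<k}|\langle X_s,e_k\rangle|>\eta\Big\}\le\frac\delta M.$$

This is possible because, for every seed, these inner products tend to zero along an infinite orthonormal sequence.

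Outside an event of probability at most $\delta$, the truncated answers are the true answers. The two runs then coincide, and the output has $\xi_k\le\eta$ for all $k>K'$. Consequently $f_l(x)=\sqrt{\pi_l}$ whenever $\pi_l>0$. For every $l\in P$ we obtain

$$\langle A_lx,e_0\rangle=\frac{\xi_0+t_l\sqrt{\pi_l}}{1+t_l^2}=a_l\Big(1+\frac{\xi_0/2-\beta}{a_l-\beta}\Big).$$

This gives (2.1). $\square$

We now construct the main method. For weights $m_i>0$, the solution of the regularized equation $\sum m_iA_iu+u=0$ satisfies

$$\sum_im_i\|A_iu\|^2\le\langle u,u^*-u\rangle\le\frac{R^2}4,\qquad\Big\|\sum_im_iA_iu\Big\|\le R.$$

Our aim is to obtain the residual bounds that these estimates give, with only about $m_i$ evaluations of $A_i$. Assume that

$$\omega:=\Big(\sum_{i=0}^N\frac1{m_i}\Big)^{1/2}\le\frac14,\tag{2.2}$$

and put

$$m=\sum_im_i,\quad L=(1+11\omega)^2,\quad n_i=\lceil Lm_i\rceil,\quad\gamma_i=\frac{Lm_i}{n_i},\quad\theta=1-2\omega.$$

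Assign the time $(k-\frac12)/n_i$ to the $k$-th evaluation of $A_i$, $1\le k\le n_i$. The evaluations are made in order of time, with ties broken arbitrarily.

At any stage, let $k_i$ be the number of evaluations of $A_i$ already made, and let $r_i=n_i-k_i$. Let $x^i$ be the point of the last of these evaluations, and let $b_i=\gamma_iA_ix^i$. If $k_i=0$, put $x^i=b_i=0$. On the space

$$V=\Big\{v\in H^{N+1}:\sum_in_iv_i=0\Big\},\qquad\|v\|_V^2=\sum_in_i\|v_i\|^2,$$

define $G_i(v)=k_ib_i+r_iv_i$, $G(v)=\sum_iG_i(v)$, and

$$\Phi(v)=\theta\|G(v)\|^2+\sum_i\Big(\frac{\|G_i(v)\|^2}{n_i}-r_i\|v_i\|^2-k_i\langle v_i,x^i\rangle\Big)-2\omega\|v\|_V^2.$$

If $A_j$ is the next operator, take the maximizer $\hat v$ of $\Phi$ on $V$ and evaluate $A_j$ at

$$x^j_{\rm new}=\frac{k_jx^j+q}{k_j+1},\qquad q=2\hat v_j-\frac{2}{n_j}G_j(\hat v)-2\theta G(\hat v).\tag{2.3}$$

After the last evaluation, return $x=\sum_im_ix^i/m$.

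Finding $\hat v$ requires only a linear system with scalar coefficients, and $R$ is not used. The vector $\hat v$ is a worst-case forecast of the future increments $g_k$ of Lemma 2.1, in the spirit of certainty equivalence in minimax control [1].

**Theorem 2.1.** *Under (2.2), method (2.3) is well defined and evaluates $A_i$ at most $(1+12\omega)^2m_i$ times. On every admissible system its output satisfies*

$$\sum_iw_i\|A_ix\|^2\le\frac{R^2}4$$

*for all $w_0,\dots,w_N\ge0$ with the property*

$$\sum_iw_ia_i^2\le\sum_im_ia_i^2\quad\text{whenever }a\in\mathbf R^{N+1},\ \sum_im_ia_i=0.\tag{2.4}$$

*Proof.* The count follows from $n_i\le Lm_i+1\le(L+\omega^2)m_i$.

Consider an evaluation of $A_j$, and mark the quantities after it by $+$. Put $g=(k_j+1)b_j^+-k_jb_j$. For fixed $q$, regard

$$\Psi(g,v)=\Phi^+(v)+\langle g,q-g\rangle$$

as a function on $H\times V$. Its homogeneous quadratic part is

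$$\begin{aligned}&\theta\Big\|g+\sum_ir_i^+v_i\Big\|^2+\frac{\|g+r_j^+v_j\|^2}{n_j}+\sum_{i\ne j}\frac{(r_i^+)^2}{n_i}\|v_i\|^2\\&\qquad-\sum_ir_i^+\|v_i\|^2-2\omega\|v\|_V^2-\|g\|^2.\end{aligned}\tag{2.5}$$

If $s$ is the time of this evaluation, then $|k_i^+-n_is|\le\frac12$ for all $i$. Hence, for $v\in V$,

$$\Big\|\sum_ir_i^+v_i\Big\|=\Big\|\sum_i(n_is-k_i^+)v_i\Big\|\le\frac\omega2\|v\|_V.$$

By Young's inequality and $1/n_j\le\omega^2$, the first two terms of (2.5) are at most

$$\theta\Big(1+\frac\omega2\Big)\|g\|^2+\Big(\frac\omega2+\frac{\omega^2}4\Big)\|v\|_V^2$$

and

$$(\omega+\omega^2)\|g\|^2+(r_j^++\omega n_j)\|v_j\|^2,$$

respectively. As $r_i^+\le n_i$, expression (2.5) is at most $-\frac\omega2\|g\|^2-\frac\omega4\|v\|_V^2$. Thus $\Psi$ is strongly concave.

Direct expansion gives

$$\begin{aligned}\Psi(v_j+d,v)=\Phi(v)&+\Big\langle d,\ q+2\theta G(v)+\frac2{n_j}G_j(v)-2v_j\Big\rangle\\&-\Big(1-\theta-\frac1{n_j}\Big)\|d\|^2.\end{aligned}$$

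Taking $d=0$ shows that $\Phi$ is strongly concave, so $\hat v$ exists and is unique. With $q$ from (2.3), the point $(d,v)=(0,\hat v)$ is stationary, and hence a global maximum. Whatever the answer of the operator is, we therefore have

$$\max_V\Phi^++\langle g,q-g\rangle\le\max_V\Phi.\tag{2.6}$$

Initially $\Phi$ is a negative definite quadratic form, so its maximum is zero. At the end, put $G=\sum n_ib_i$ and $\tilde x=\sum n_ix^i/\sum n_i$. Since all $r_i$ then vanish,

$$\max_V\Phi=\theta\|G\|^2+\sum_in_i\|b_i\|^2+\frac1{8\omega}\sum_in_i\|x^i-\tilde x\|^2.$$

Each $\gamma_iA_i$ satisfies (1.1), because $\gamma_i\le1$. By Lemma 2.1, the sum of $\langle g,q-g\rangle$ over all evaluations is at least $\langle G,u^*\rangle$. Summing (2.6) yields

$$\sum_in_i\|b_i\|^2+\frac1{8\omega}\sum_in_i\|x^i-\tilde x\|^2\le R\|G\|-\theta\|G\|^2\le\frac{R^2}{4\theta}.\tag{2.7}$$

In particular, $\|G\|\le R/\theta$.

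It remains to pass to the common point $x$. Put

$$X^2=\sum_im_i\|A_ix^i\|^2,\quad Y^2=\sum_im_i\|x^i-x\|^2,\quad\bar a=\frac1m\sum_im_iA_ix^i=\frac G{Lm}.$$

We have $n_i\gamma_i^2\ge Lm_i/(1+\omega^2)$, and $x$ minimizes $\sum m_i\|x^i-\cdot\|^2$. So (2.7) implies

$$\frac{X^2}{1+\omega^2}+\frac{Y^2}{8\omega}\le\frac{R^2}{4\theta L},\qquad\text{hence}\qquad X+Y\le\frac R{2\sqrt L}\sqrt{\frac{1+9\omega}\theta}.$$

Testing (2.4) with $a_l=\delta_{il}/m_i-1/m$ gives $w_i\le m_im/(m-m_i)\le\omega^2m_im$. Thus $\sum w_i\le\omega^2m^2$. By taking coordinates, (2.4) also holds for vectors with entries in $H$. Apply it to $(A_ix^i-\bar a)_i$ and to $(x^i-x)_i$. Since

$$\|A_ix\|\le\|A_ix^i-\bar a\|+\|x^i-x\|+\|\bar a\|$$

and $1/\theta\le1+4\omega\le2$, we conclude that

$$\Big(\sum_iw_i\|A_ix\|^2\Big)^{1/2}\le X+Y+\omega m\|\bar a\|\le\frac{R(1+11\omega)}{2\sqrt L}=\frac R2.\qquad\square$$

We can now describe all budgets for (1.3). Put $w_i=R^2/(4\varepsilon_i^2)$. Let $\mathcal R$ be the set of positive vectors $\nu=(\nu_0,\dots,\nu_N)$ that satisfy one of the following conditions:

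(R1) $\nu_i\ge w_i$ for all $i$.

(R2) For one index $k$ we have $\nu_k<w_k$, for all $i\ne k$ we have $\nu_i>w_i$, and

$$\frac{\nu_k^2}{w_k-\nu_k}\ \ge\ \sum_{i\ne k}\frac{m_i^2}{m_i-w_i},\qquad m_i=\min(\nu_i,2w_i).\tag{2.8}$$

**Theorem 2.2.** (i) *If a method, possibly randomized, reaches (1.3) with at most $n_i$ evaluations of $A_i$ for each $i$, then $(n_0+1,\dots,n_N+1)\in\mathcal R$.*

(ii) *If $\nu\in\mathcal R$ and $|\varepsilon|\le R/12$, then method (2.3), with suitable weights, reaches (1.3) with at most $(1+36|\varepsilon|/R)^2\nu_i$ evaluations of $A_i$ for each $i$.*

*Proof.* (i) Put $\nu_i=n_i+1$ and suppose that $\nu\notin\mathcal R$. It suffices to find $P$, $a$ and $\beta$ as in Lemma 2.2 with

$$\sum_{l\in P}\frac{w_la_l^2}{a_l-\beta}=0,\qquad\sum_{l\in P}\nu_la_l(a_l-2\beta)<\sum_{l\in P}w_la_l^2.\tag{2.9}$$

Indeed, rescale $a$ and $\beta$ so that $R^2/4$ lies strictly between the two sides of this inequality. Lemma 2.2 applies with $K=\sum\pi_ln_l$. It gives, with probability arbitrarily close to one,

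$$\sum_{l\in P}w_l\|A_lx\|^2\ge\sum_{l\in P}w_la_l^2\Big(1+\frac{2\zeta}{a_l-\beta}\Big)=\sum_{l\in P}w_la_l^2>\frac{R^2}4,$$

contrary to (1.3).

Since (R1) fails, $\nu_k<w_k$ for some $k$. If $\nu_j\le w_j$ for another index $j$, then (2.9) holds with $P=\{k,j\}$, $\beta=0$, $a_k=1/w_k$ and $a_j=-1/w_j$.

Otherwise (2.8) fails. Keep the numbers $m_i$, $i\ne k$, from (2.8). By continuity there is $m_k\in(\nu_k,w_k)$ with

$$\sum_{i=0}^N\frac{m_i^2}{m_i-w_i}=0.$$

Take $P=\{0,\dots,N\}$, $\beta=1$ and $a_i=m_i/(m_i-w_i)$. Then

$$\frac{w_ia_i^2}{a_i-1}=(m_i-w_i)a_i^2=m_ia_i,\qquad\sum_im_ia_i=0,$$

which gives the equality in (2.9). Furthermore,

$$a_i(a_i-2)=\frac{m_i(2w_i-m_i)}{(m_i-w_i)^2}\ge0.$$

This number is positive for $i=k$ and vanishes whenever $\nu_i>m_i$. Therefore

$$\sum_i\nu_ia_i(a_i-2)<\sum_im_ia_i(a_i-2)=\sum_iw_ia_i^2,$$

and (2.9) holds.

(ii) In case (R1), take $m_i=w_i$. Then (2.4) is trivial and $\omega=2|\varepsilon|/R$.

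In case (R2), take $m_k=\nu_k$ and the other weights from (2.8). If $\sum m_ia_i=0$, the Cauchy–Schwarz inequality and (2.8) give

$$(w_k-m_k)a_k^2=\frac{w_k-m_k}{m_k^2}\Big(\sum_{i\ne k}m_ia_i\Big)^2\le\sum_{i\ne k}(m_i-w_i)a_i^2,$$

which is (2.4). To estimate $\omega$, note that either $m_k\ge w_k/2$, or (2.8) gives $m_k\ge m_k^2/(w_k-m_k)\ge4w_j$ for every $j\ne k$. In both cases $\omega^2\le2\sum1/w_i$, so $\omega\le3|\varepsilon|/R\le1/4$. Theorem 2.1 completes the proof. $\square$

We turn to criterion (1.4). The upper bounds use only (1.1) and the existence of a common zero. In stating them we may therefore renumber the operators so that

$$\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_N.\tag{2.10}$$

With this numbering, put $\sigma=\sum_{j\ge2}\varepsilon_1/\varepsilon_j$. Thus $\sigma=0$ when $N=1$.

**Theorem 2.3.** (i) *Let $i\ne j$, and let $c_i,c_j\ge0$ be prices, not both zero. If a method, possibly randomized, reaches (1.4), and its evaluation counts satisfy $c_in_i+c_jn_j\le K$ in every run, then*

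$$K\ge\frac{R^2}{4(\varepsilon_i+\varepsilon_j)}\Big(\frac{c_i}{\varepsilon_i}+\frac{c_j}{\varepsilon_j}\Big)-\max(c_i,c_j).\tag{2.11}$$

*In particular, in the worst case it evaluates $A_i$ at least $Q_i-1$ times, and it makes at least $R^2/(4\varepsilon_i\varepsilon_j)-1$ evaluations altogether.*

(ii) *If (2.10) holds and $|\varepsilon|\le R/12$, then method (2.3), with suitable weights, reaches (1.4) with at most*

$$(1+36|\varepsilon|/R)^2(1+2\sigma)\,Q_i$$

*evaluations of $A_i$, simultaneously for all $i$.*

(iii) *For any fixed $i$ with $\varepsilon_i+\varepsilon_i'\le R/12$, a deterministic method reaches (1.4) with at most*

$$\bigl(1+36(\varepsilon_i+\varepsilon_i')/R\bigr)^2Q_i$$

*evaluations of $A_i$ and finitely many evaluations of the other operators.*

*Proof.* (i) Suppose that (2.11) fails. Choose $a_i>\varepsilon_i$ and $a_j<-\varepsilon_j$ so close to these bounds that

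$$K+\max(c_i,c_j)<\Gamma:=\frac{R^2}{4(a_i+|a_j|)}\Big(\frac{c_i}{a_i}+\frac{c_j}{|a_j|}\Big).$$

For every $\beta$ we have $\pi_i/a_i+\pi_j/|a_j|=4(a_i+|a_j|)$. Choose $\beta$ so that $\pi_i=R^2c_i/\Gamma$. Then also $\pi_j=R^2c_j/\Gamma$, and Lemma 2.2 applies with $P=\{i,j\}$ and the budget $R^2K/\Gamma$.

The numbers $a_i-\beta$ and $a_j-\beta$ have opposite signs. Hence (2.1) gives $\|A_lx\|\ge|a_l|>\varepsilon_l$ for at least one $l\in P$, a contradiction. The two particular statements correspond to the prices $(1,0)$ and $(1,1)$.

(ii) Let $\tau>0$ be the root of $\sum_i\tau/(\varepsilon_i^2+\tau)=1$, and take

$$m_i=\frac{R^2}{4(\varepsilon_i^2+\tau)}.$$

Then $m=R^2/(4\tau)$ and $1/m_i-1/m=4\varepsilon_i^2/R^2$. If $\sum m_la_l=0$, then

$$a_i^2=\Big(\sum_lm_l\Big(\frac{\delta_{il}}{m_i}-\frac1m\Big)a_l\Big)^2\le\Big(\frac1{m_i}-\frac1m\Big)\sum_lm_la_l^2.$$

So, for each $i$, (2.4) holds for the vector whose only nonzero entry is $w_i=R^2/(4\varepsilon_i^2)$.

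At $\tau=\varepsilon_0\varepsilon_1$, the first two terms of the equation for $\tau$ already add up to one. Hence $\tau\le\varepsilon_0\varepsilon_1$. It follows that $(N+1)\tau\le|\varepsilon|^2$ and $\omega\le3|\varepsilon|/R$. By Theorem 2.1, the output satisfies (1.4).

It remains to show that $m_i\le(1+2\sigma)Q_i$. Since $\tau\le\varepsilon_1^2$,

$$\frac{\varepsilon_0^2}{\varepsilon_0^2+\tau}=\sum_{j\ge1}\frac\tau{\varepsilon_j^2+\tau}\le(1+2\sigma)\frac\tau{\varepsilon_1^2+\tau}.$$

Also $(\varepsilon_1^2+\tau)/(\varepsilon_0^2+\tau)\ge\varepsilon_1/\varepsilon_0$. Thus $\tau\ge\varepsilon_0\varepsilon_1/(1+2\sigma)$, which proves the claim for $i=0,1$. For $i\ge2$ we have

$$m_i\le\frac{R^2}{4\varepsilon_i^2}=\Big(1+\frac{\varepsilon_0}{\varepsilon_i}\Big)Q_i\le(1+\sigma)Q_i.$$

(iii) Put $B=\sum_{j\ne i}A_j$ and $\tilde A=I-(I+\Lambda B)^{-1}$, where $\Lambda>0$. The operator $\tilde A$ satisfies (1.1) and vanishes at $u^*$. Apply (ii) to the pair $A_i,\tilde A$ with the tolerances $\varepsilon_i-\eta$ and $\varepsilon_i'-\eta$. Since $(\varepsilon_i^2+\varepsilon_i'^2)^{1/2}<\varepsilon_i+\varepsilon_i'$, the asserted count holds for small $\eta>0$.

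The method has finitely many steps, and each point is a linear combination of earlier answers with coefficients independent of $\Lambda$. Both operators are nonexpansive and vanish at $u^*$. Therefore all its points lie within a distance $D$ of $u^*$, where $D$ depends only on $R$ and the tolerances. For the output $x$ and $p=x-\tilde Ax$, we have

$$\Lambda\sum_{j\ne i}\|A_jp\|^2\le\langle\Lambda Bp,p-u^*\rangle=\langle x-p,p-u^*\rangle\le\frac{D^2}4.$$

With $\Lambda=D^2/\eta^2$ we obtain $\|A_jx\|\le\|A_jp\|+\|\tilde Ax\|\le\varepsilon_i'-\eta/2$ for all $j\ne i$.

Finally, $(I+\Lambda B)^{-1}z$ is the fixed point of the contraction

$$p\mapsto\frac{z+\Lambda\sum_{j\ne i}(p-A_jp)}{1+\Lambda N}.$$

So $\tilde A$ can be computed to any prescribed accuracy without evaluating $A_i$. Errors propagate through the finitely many steps with a fixed Lipschitz constant. A sufficiently high accuracy therefore changes the output by at most $\eta/2$, and (1.4) follows. $\square$

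**Remark.** For $N=1$, parts (i) and (ii) show that the least worst-case cost is $(1+O(|\varepsilon|/R))(c_0Q_0+c_1Q_1)$ for all prices, and that one method attains it without knowing the prices. For unit prices, $Q_0+Q_1=R^2/(4\varepsilon_0\varepsilon_1)$. For every $N$, the lower bound $Q_i-1$ remains valid if all operators other than $A_i$ are known in advance, since in its proof they depend only on $e_0$.

The next method removes the dependence on $\sigma$ at the price of an absolute factor. It combines Halpern's iteration with Haugazeau's projection step (see [2]). Assume (2.10), put $d=\varepsilon_1/3$ and $z=0$, and repeat the following cycle.

1. Compute $x_1=z$ and $x_{k+1}=\bigl(z+k(x_k-2A_0x_k)\bigr)/(k+1)$ until $\|A_0x_k\|\le\varepsilon_0$ or $k\|A_0x_k\|>d$. If the first inequality holds, put $x=x_k$ and go to step 2. Otherwise go to step 3 with
$$W=\{u:\langle A_0x_k,z-u\rangle\ge k\|A_0x_k\|^2\}.$$
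2. Evaluate $A_1x,A_2x,\dots$ in this order until an index $j$ with $\|A_jx\|>\varepsilon_j$ is found. If there is none, return $x$. Otherwise put
$$W=\{u:\langle A_jx,x-u\rangle\ge\|A_jx\|^2\}.$$
3. Replace $z$ by the point of least norm in $W\cap\{u:\langle z,u-z\rangle\ge0\}$.

**Theorem 2.4.** *Assume (2.10) and $\varepsilon_N\le R$. This method reaches (1.4) with at most $10R^2/(\varepsilon_0\varepsilon_1)$ evaluations of $A_0$ and at most $10R^2/\varepsilon_i^2$ evaluations of $A_i$, $i\ge1$. In particular, every $A_i$ is evaluated at most $80Q_i$ times. For a fixed admissible system, the output converges strongly to $u^*$ as $\varepsilon_N\to0$.*

*Proof.* Step 1 makes at most $\lceil d/\varepsilon_0\rceil\le\varepsilon_1/\varepsilon_0$ evaluations. Put $U_k=kA_0x_k$ and $U_0=0$. The points $x_k$ are the running averages of $q_k=z-2U_{k-1}$, so Lemma 2.1 gives

$$\langle U_k,z-u\rangle\ge\|U_k\|^2\quad\forall u\in S.$$

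Thus a half-space $W$ from step 1 contains $S$, and its distance from $z$ is $\|U_k\|>d$.

If step 2 is entered, then $\|U_l\|\le d$ for $l<k$, and hence $\|x-z\|\le2d$. A half-space from step 2 contains $S$ by (1.1). Its distance from $z$ exceeds $\varepsilon_j-2d\ge\varepsilon_j/3$.

By induction, both half-spaces in step 3 contain $S$. The new point $z^+$ therefore satisfies

$$\|z\|^2+\|z^+-z\|^2\le\|z^+\|^2\le\|u^*\|^2\le R^2.$$

Every cycle except the last increases $\|z\|^2$ by more than $\varepsilon_1^2/9$. If it evaluates $A_i$, $i\ge1$, the increase exceeds $\varepsilon_i^2/9$. Hence there are at most $1+9R^2/\varepsilon_1^2$ cycles, and at most $1+9R^2/\varepsilon_i^2$ of them evaluate $A_i$. This proves the counts.

The output satisfies $\|x\|\le\|u^*\|+\varepsilon_1$. If a sequence of outputs converges weakly to $\bar x$ as the tolerances tend to zero, then

$$\|A_ix-A_i\bar x\|^2\le\langle A_ix-A_i\bar x,x-\bar x\rangle\to0,$$

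so $\bar x\in S$. The bound on the norms gives $\bar x=u^*$ and strong convergence. $\square$

**Corollary 2.1.** *Let $p_0,\dots,p_N>0$. The bounds $\|A_ix\|=O(Rn^{-p_i})$, $i=0,\dots,N$, can be guaranteed with $n$ evaluations in total, uniformly over admissible systems, if and only if*

$$p_i+p_j\le1\quad\text{for all }i\ne j.$$

*Proof.* Necessity follows from Theorem 2.3(i). For sufficiency, apply Theorem 2.4 with $\varepsilon_i=Rk^{-p_i}$, where $k=n/(10(N+1))\ge1$. Each operator is then evaluated at most $10k$ times. $\square$

**Corollary 2.2.** *For an admissible system, the solution of (1.2) satisfies (1.4) with*

$$\varepsilon_0=\alpha R+\frac R2\Big(\sum_{i=1}^N\alpha^{1+\mu_i}\Big)^{1/2},\qquad\varepsilon_i=\frac R2\,\alpha^{(1-\mu_i)/2}\quad(i\ge1).$$

*As $\alpha\to0$, one method reaches these tolerances with $(1+o(1))\alpha^{\mu_i-1}$ evaluations of $A_i$ for all $i=0,\dots,N$. Every method that reaches them needs, in the worst case, at least $(1-o(1))\alpha^{\mu_i-1}$ evaluations of $A_i$.*

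*Proof.* Put $b=\sum_{i\ge1}\alpha^{\mu_i}A_iu_\alpha+\alpha u_\alpha$. Since $F_0(u_\alpha,u^*)\le0$, taking $v=u^*$ in (1.2) gives

$$\sum_{i\ge1}\alpha^{\mu_i}\|A_iu_\alpha\|^2\le\alpha\langle u_\alpha,u^*-u_\alpha\rangle\le\frac{\alpha R^2}4.$$

This proves the bounds for $i\ge1$ and $\|u_\alpha\|\le R$. By the Cauchy–Schwarz inequality, $\|b\|\le\varepsilon_0$. Moreover, (1.2) says that $u_\alpha=J(u_\alpha-b)$, so $\|A_0u_\alpha\|\le\|b\|$.

As $\alpha\to0$, we have $\varepsilon_0\sim\frac R2\alpha^{(1+\mu_1)/2}$, $|\varepsilon|\to0$, $\sigma\to0$ and $Q_i\sim\alpha^{\mu_i-1}$. Now apply Theorem 2.3(i) and (ii). $\square$

**Remark.** For criterion (1.4) with $N\ge2$ and $\sigma$ not small, Theorem 2.3(iii) gives the sharp constant for each operator separately, while Theorem 2.4 gives all the counts at once within an absolute factor. We do not know whether a single method attains all the sharp constants in that case.
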